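\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{bm}
\usepackage{enumerate}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}

\def\Real{\mathbb{R}}
\def\trans{\top}
\def\C{\bm{C}}
\def\R{\bm{R}}
\def\Gram{\bm{\Gamma}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Dimension-Free Comparison of Laplace Eigenvalues \\ under a Lower Ricci Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $0 = \lambda_1 < \lambda_2 \le \cdots$ be the Laplace eigenvalues of a compact weighted manifold
with nonnegative Ricci curvature, or the Neumann eigenvalues of a convex domain.
Funano and Shioya (2013) and Liu (2014) bounded $\lambda_\ell / \lambda_2$ independently of the dimension.
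Their work left open whether the consecutive ratios $\lambda_{k+1} / \lambda_k$ are bounded by a universal constant.
We show that they are.
More generally, if the Bakry--\'Emery Ricci curvature is at least $-\kappa$,
then $\lambda_\ell \le C (\ell/k)^2 (\lambda_k + \kappa)$ for all $2 \le k \le \ell$, where $C$ is universal.
We also prove $h_\ell \le C (\ell / k)(h_k + \sqrt{\kappa})$ for the multi-way isoperimetric constants.
Both inequalities have the optimal order in $k$ and $\ell$.
The proof applies a projection bound, similar to a step in Mizutani's Frobenius-norm structure theorem for spectral clustering,
to tensor powers of the normalized spectral embedding.
\end{abstract}

\section{Introduction}

A large jump in the spectrum of a Laplacian usually indicates clusters.
If a space consists of $k$ pieces joined by thin necks,
its first $k$ eigenvalues $0 = \lambda_1 < \lambda_2 \le \cdots \le \lambda_k$ are much smaller than $\lambda_{k+1}$.
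Convex domains and manifolds of nonnegative Ricci curvature have no thin necks,
so one expects that their spectra have no large jumps.
In a fixed dimension this can be confirmed by packing the space with balls.
The resulting constants grow with the dimension,
and the method is unavailable for general weighted manifolds, where volume doubling can fail.

Funano and Shioya \cite{Fun13a} proved that, under nonnegative Bakry--\'Emery Ricci curvature,
$\lambda_\ell / \lambda_2$ is bounded by a function of $\ell$ alone.
Funano \cite{Fun13b} obtained an exponential bound, and Liu \cite{Liu14} obtained the optimal order $\ell^2$.
These results compare every eigenvalue with the first positive one.
They led to the following question; see \cite{Fun13b, Fun16, Fun24}.
\begin{quote}
 Is there a universal constant $C$ such that $\lambda_{k+1} \le C \lambda_k$ for every $k \ge 2$
 on every compact weighted manifold of nonnegative Bakry--\'Emery Ricci curvature,
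 and on every bounded convex domain with the Neumann boundary condition?
\end{quote}
Liu's theorem gives the ratio $O(k^2)$.
For convex domains in $\Real^n$, Funano obtained $O((n \log k)^2)$ in \cite{Fun16} and $O(n^4)$ in \cite{Fun24}.
All the bounds we know of depend on the index or on the dimension.

We make two contributions.
The first is an affirmative answer, in a stronger form (part (a) of Theorem \ref{Theo: Main}).
Any two positive eigenvalues with $k \le \ell$ satisfy $\lambda_\ell \le C (\ell/k)^2 \lambda_k$,
and a negative lower curvature bound costs only an additive term.
The second is the corresponding linear comparison for the multi-way isoperimetric constants
(part (b) of Theorem \ref{Theo: Main}).

The passage from part (b) to part (a) has a parallel in the analysis of spectral clustering.
Mizutani \cite{Miz19} sharpened the structure theorem of Peng et al.\ \cite{Pen17}
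by projecting all cluster indicators onto the bottom eigenspace together,
measuring the error in the Frobenius norm, and comparing Gram matrices.
In this way the error per function does not grow with the number of functions.
He starts from given clusters and shows that the spectral embedding concentrates around separated centers.
We have no clusters to start from, and we apply a similar comparison to functions built from the embedding itself.
This produces the centers, and then the clusters, from the growth of the spectrum alone.

Section \ref{Sec: Preliminaries} fixes the setting and lists the standard facts we use.
Section \ref{Sec: Overview} reviews the earlier approach and introduces the spectral embedding.
Section \ref{Sec: Analysis} states Theorem \ref{Theo: Main} and deduces it from two auxiliary theorems.
Their proofs occupy Sections \ref{Sec: Structure}, \ref{Sec: Bounds} and \ref{Sec: Proof of structure}.

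\section{Preliminaries} \label{Sec: Preliminaries}

A {\it weighted manifold} $(M, \mu)$ is a compact connected smooth Riemannian manifold $M$ of dimension $n \ge 1$,
with empty or smooth boundary, together with a probability measure $d\mu = e^{-W} d\mathrm{vol}$, where $W$ is smooth.
For $\kappa \ge 0$, we say that it has {\it curvature at least $-\kappa$} if
\begin{align*}
 \Ric + \Hess W \ge -\kappa
\end{align*}
and the boundary, when present, is convex.
The norm of $L^p(\mu)$ is $\| \cdot \|_p$, the Euclidean norm is $| \cdot |$,
and the Frobenius norm of a matrix is $\| \cdot \|_F$.
For a vector-valued map $G = (g_1, \ldots, g_q)$, we write $|\nabla G|^2 = \sum_i |\nabla g_i|^2$.

The weighted Laplacian is $-\Delta + \ip{\nabla W}{\nabla \, \cdot \,}$, with the Neumann condition on the boundary.
We list its eigenvalues with multiplicity as $0 = \lambda_1 < \lambda_2 \le \cdots$.
This is the numbering used in graph partitioning; in geometry it is usual to start from $\lambda_0$.
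We fix corresponding eigenfunctions $f_1 = 1, f_2, \ldots$ that form an orthonormal basis of $L^2(\mu)$.

The {\it perimeter} $\Per(S)$ of a Borel set $S$ is the infimum of $\liminf_i \| \nabla g_i \|_1$
over sequences of Lipschitz functions $g_i$ converging to the indicator $1_S$ in $L^1(\mu)$.
We use the following standard properties; see \cite{Amb00, Mir03}.
\begin{description}
 \item[{\normalfont (P1)}] Perimeter is lower semicontinuous under $L^1$ convergence of indicators,
	    and a sequence of sets of bounded perimeter has an $L^1$-convergent subsequence.
 \item[{\normalfont (P2)}] $\Per(S \setminus T) + \Per(T \setminus S) \le \Per(S) + \Per(T)$.
	    This is submodularity applied to $S$ and $M \setminus T$, together with invariance under complements.
 \item[{\normalfont (P3)}] For Lipschitz $g$ and $a < b$, the coarea formula
	    $\int_{\{a < g < b\}} |\nabla g| \, d\mu = \int_a^b \Per(\{g > s\}) \, ds$ holds.
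\end{description}
The {\it $k$-way isoperimetric constant} is
\begin{align*}
 h_k = \inf_{A_1, \ldots, A_k} \ \max_{1 \le i \le k} \frac{\Per(A_i)}{\mu(A_i)},
\end{align*}
where $A_1, \ldots, A_k$ range over disjoint Borel sets of positive measure.
It is nondecreasing in $k$.

\begin{lemm} \label{Lemm: Functions to sets}
 Let $g_1, \ldots, g_k$ be nonzero nonnegative Lipschitz functions such that the sets $\{g_i > 0\}$ are disjoint.
 If $\|\nabla g_i\|_1 \le a \|g_i\|_1$ for every $i$, then $h_k \le a$.
 If $\|\nabla g_i\|_2 \le a \|g_i\|_2$ for every $i$, then $h_k \le 2a$.
\end{lemm}
\begin{proof}
 Under the first hypothesis, (P3) gives $\int_0^\infty \Per(\{g_i > s\}) \, ds \le a \int_0^\infty \mu(\{g_i > s\}) \, ds$.
 So, for some $s > 0$, the set $\{g_i > s\}$ has positive measure and perimeter at most $a$ times its measure.
 Under the second hypothesis, apply this to $g_i^2$, using $\|\nabla (g_i^2)\|_1 \le 2 \|g_i\|_2 \|\nabla g_i\|_2$.
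\end{proof}

Some authors define $h_k$ with the Minkowski content in place of the perimeter.
The Minkowski content is at least the perimeter, and Lemma \ref{Lemm: Functions to sets} holds for it too.
All our upper bounds on $h_k$ come from that lemma, so the results are valid for either definition.

Let $P_t$ be the heat semigroup, so that $P_t f_i = e^{-t \lambda_i} f_i$.
It has a symmetric nonnegative kernel $p_t(x,y)$ with respect to $\mu$, and $P_t 1 = 1$.
Curvature enters only through the reverse Poincar\'e inequality of Bakry and Ledoux.
It states that, if the curvature is at least $-\kappa$, then for bounded $g$ and $t > 0$,
\begin{align*}
 \frac{1 - e^{-2 \kappa t}}{\kappa} \, |\nabla P_t g|^2 \le P_t(g^2) - (P_t g)^2,
\end{align*}
where the coefficient is $2t$ when $\kappa = 0$.
See Theorem 4.7.2 of \cite{Bak14}, and Chapter 3 of \cite{Wan14} for convex boundaries.
Since $1 - e^{-x} \ge x/2$ on $[0,1]$, it implies
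\begin{align} \label{Exp: Gradient}
 \|\nabla P_t g\|_\infty \le \|g\|_\infty / \sqrt{t} \quad \mbox{whenever } 2 \kappa t \le 1.
\end{align}
The dual form of this estimate is due to Ledoux \cite{Led94, Led04}.

\begin{lemm} \label{Lemm: Ledoux}
 Let the curvature be at least $-\kappa$, and let $t > 0$ satisfy $2 \kappa t \le 1$.
 Then every Borel set $S$ satisfies $\|1_S - P_t 1_S\|_1 \le 2 \sqrt{t} \, \Per(S)$.
\end{lemm}
\begin{proof}
 For Lipschitz $g$ and $\|\varphi\|_\infty \le 1$, inequality (\ref{Exp: Gradient}) gives
 \begin{align*}
  \int \varphi \, (g - P_t g) \, d\mu
  = \int_0^t \!\! \int \ip{\nabla g}{\nabla P_s \varphi} \, d\mu \, ds
  \le 2 \sqrt{t} \, \|\nabla g\|_1.
 \end{align*}
 Take the supremum over $\varphi$, and then let $g$ tend to $1_S$ as in the definition of the perimeter.
\end{proof}

\section{Overview of Eigenvalue Ratios and the Spectral Embedding} \label{Sec: Overview}

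\subsection{Eigenvalue Ratios and Isoperimetry} \label{Subsec: Ratios}

Suppose in this subsection that $\kappa = 0$.
The inequalities of Cheeger and of Buser and Ledoux \cite{Bus82, Led04}
show that $h_2$ and $\sqrt{\lambda_2}$ agree up to universal factors.
Kwok et al.\ \cite{Kwo13} proved the improved Cheeger inequality $h_2 = O(\ell \lambda_2 / \sqrt{\lambda_\ell})$.
Liu's bound $\lambda_\ell = O(\ell^2 \lambda_2)$ follows by putting these together.

The first of these steps fails at higher indices.
Lee et al.\ \cite{Lee14} proved the higher-order Cheeger inequality $h_k = O(\sqrt{\lambda_{2k} \log k})$ for graphs,
and Li \cite{Li26} recently replaced $\lambda_{2k}$ by $\lambda_k$.
Nonnegative curvature does not remove the logarithm.
In $k$-dimensional Gaussian space we have $\lambda_k = 1$,
whereas every set of measure at most $1/k$ has isoperimetric ratio $\Omega(\sqrt{\log k})$.
Thus $h_k$ and $\sqrt{\lambda_k}$ are not comparable in general.

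In the Gaussian example, however, the spectrum grows slowly after $\lambda_k$, and there is no jump to rule out.
We only need a Cheeger inequality at indices where the spectrum grows quickly.
The closest earlier statement is Theorem 1.3 of \cite{Lee14},
which gives $h_k = O(\sqrt{\lambda_{2k}})$ for graphs with $\lambda_{4k} \ge C (\log k)^2 \lambda_{2k}$.
For a universal ratio bound, the hypothesis must also be free of $k$.

\subsection{Spectral Embedding} \label{Subsec: Embedding}

For $k \ge 2$, define
\begin{align*}
 F = (f_1, \ldots, f_k) : M \rightarrow \Real^k, \qquad
 \theta = \frac{F}{|F|}, \qquad
 d\nu = |F|^2 d\mu.
\end{align*}
The maps $F$ and $\theta$ are the continuous versions of the embeddings
of Shi and Malik \cite{Shi00} and of Ng et al.\ \cite{Ng02}, respectively.
Because $f_1 = 1$, we have $|F| \ge 1$, and $\theta$ is smooth.
As in \cite{Lee14}, orthonormality of the eigenfunctions gives
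\begin{align} \label{Exp: Isotropy}
 \nu(M) = k, \qquad
 \int |\nabla F|^2 d\mu \le k \lambda_k, \qquad
 \int \ip{\theta}{z}^2 d\nu = 1 \quad \mbox{for every unit vector } z \in \Real^k.
\end{align}

\section{Analysis of Eigenvalue Ratios} \label{Sec: Analysis}

Our main result is the following.

\begin{theo} \label{Theo: Main}
 Let $(M, \mu)$ be a weighted manifold of any dimension with curvature at least $-\kappa$, where $\kappa \ge 0$.
 Let $2 \le k \le \ell$.
 \begin{enumerate}[{\normalfont (a)}]
  \item (Eigenvalues) \quad
	$\displaystyle \lambda_\ell \le 10^{24} \Bigl( \frac{\ell}{k} \Bigr)^2 (\lambda_k + \kappa)$.
  \item (Isoperimetric constants) \quad
	$\displaystyle h_\ell \le 2^{16} \, \frac{\ell}{k} \, (h_k + \sqrt{\kappa})$.
 \end{enumerate}
 In particular, for $\kappa = 0$, the ratios $\lambda_{k+1} / \lambda_k$, $\lambda_{2k} / \lambda_k$,
 $h_{k+1} / h_k$ and $h_{2k} / h_k$ are bounded by universal constants.
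\end{theo}

We have not tried to optimize the constants.
Table \ref{Tab: Comparison} places the theorem next to the earlier bounds.
For $k = 2$ and $\kappa = 0$, part (a) has the order of Liu's theorem,
and part (b) removes the factor $\sqrt{\log \ell}$ from the corresponding isoperimetric bound.

\begin{table}[h]
 \centering
 \caption{Ratio bounds for $\kappa = 0$, in the numbering $\lambda_1 = 0$. All implied constants are universal.}
 \label{Tab: Comparison}
 \small
 \begin{tabular}{llll}
  \toprule
  & Setting & Eigenvalues & Isoperimetric constants \\
  \midrule
  Funano and Shioya \cite{Fun13a} & manifolds & $\lambda_\ell / \lambda_2 \le C(\ell)$ & \\
  Funano \cite{Fun13b} & manifolds & $\lambda_\ell / \lambda_2 = e^{O(\ell)}$ & $h_\ell / h_2 = e^{O(\ell)}$ \\
  Liu \cite{Liu14}, with \cite{Lee14} & manifolds & $\lambda_\ell / \lambda_2 = O(\ell^2)$ & $h_\ell / h_2 = O(\ell \sqrt{\log \ell})$ \\
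  Funano \cite{Fun16} & convex domains & $\lambda_{k+1} / \lambda_k = O((n \log k)^2)$ & \\
  Funano \cite{Fun24} & convex domains & $\lambda_{k+1} / \lambda_k = O(n^4)$ & \\
  \midrule
  Theorem \ref{Theo: Main} & manifolds & $\lambda_\ell / \lambda_k = O(\ell^2 / k^2)$ & $h_\ell / h_k = O(\ell / k)$ \\
  Corollary \ref{Coro: Convex} & convex domains & $\lambda_\ell / \lambda_k = O(\ell^2 / k^2)$ & \\
  \bottomrule
 \end{tabular}
\end{table}

Both parts are optimal up to the constant for every pair $k \le \ell$.
On the unit interval, $\lambda_k = \pi^2 (k-1)^2$, so $\lambda_\ell / \lambda_k \ge (\ell/k)^2$.
On the circle of length one, $h_k = 2k$ for $k \ge 2$.
The term $\kappa$ in part (a) cannot be omitted either.
Pinching one separating geodesic of a closed hyperbolic surface sends $\lambda_2$ to zero,
while $\lambda_3$ stays bounded away from zero \cite{Sch80}.

\begin{coro} \label{Coro: Convex}
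 For every $n$, the Neumann eigenvalues of every nonempty bounded convex open set $\Omega \subset \Real^n$
 satisfy $\lambda_\ell \le 10^{24} (\ell/k)^2 \lambda_k$ for all $2 \le k \le \ell$.
\end{coro}
\begin{proof}
 If the boundary is smooth, this is part (a) with $\kappa = 0$.
 In general, $\Omega$ is a Hausdorff limit of smooth convex domains.
 These satisfy a uniform cone condition, so each Neumann eigenvalue converges to that of $\Omega$;
 see Section 2.3 of \cite{Hen06}.
\end{proof}

Theorem \ref{Theo: Main} rests on the next two theorems, both proved in Section \ref{Sec: Bounds}.
The first contains everything that depends on curvature.

\begin{theo} \label{Theo: Curvature}
 Let the curvature be at least $-\kappa$, and let $k \ge 2$.
 \begin{enumerate}[{\normalfont (a)}]
  \item $h_{km} \le 2^{15} m \, (h_k + \sqrt{\kappa})$ for every positive integer $m$.
  \item $\lambda_k \le 20 \, (h_k + \sqrt{\kappa})^2$.
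 \end{enumerate}
\end{theo}

Part (b) is a higher-order Buser inequality.
It follows from Ledoux's argument \cite{Led94, Led04}, and we claim no novelty for it.
The second theorem is the Cheeger inequality called for in Section \ref{Subsec: Ratios}.
It needs no curvature assumption.

\begin{theo} \label{Theo: Cheeger}
 Let $(M, \mu)$ be a weighted manifold, and let $k \ge 2$ satisfy $\lambda_{10k} \ge 100 \lambda_k$.
 Then $h_r \le 3750 \sqrt{\lambda_k}$ for $r = \max \{2, \lceil k/900 \rceil\}$.
\end{theo}

The hypothesis says that the spectrum grows at least quadratically between the indices $k$ and $10k$.
We arrange this by choosing an extremal index.

\begin{proof}[(Proof of Theorem \ref{Theo: Main})]
 \fbox{Part (b)} \
 Put $m = \lceil \ell / k \rceil \le 2 \ell / k$.
 Then $h_\ell \le h_{km}$, and part (a) of Theorem \ref{Theo: Curvature} gives the claim.

 \fbox{Part (a)} \
 Choose $j \in \{2, \ldots, \ell\}$ minimizing $(\lambda_j + \kappa) / j^2$.
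 Since $k$ is one of the candidates, it is enough to show that
 \begin{align} \label{Exp: Goal}
  \lambda_\ell \le 10^{24} (\ell / j)^2 (\lambda_j + \kappa).
 \end{align}
 This is clear if $\lambda_\ell \le 100 \lambda_j$, so suppose that $\lambda_\ell > 100 \lambda_j$.
 If $10 j \ge \ell$, then $\lambda_{10j} \ge \lambda_\ell$.
 If $10 j < \ell$, the choice of $j$ gives $\lambda_{10j} + \kappa \ge 100 (\lambda_j + \kappa)$.
 In both cases, $\lambda_{10j} \ge 100 \lambda_j$.

 Theorem \ref{Theo: Cheeger} now provides an integer $r$ with $2 \le r \le j$ and $r \ge j / 900$ such that
 $h_r + \sqrt{\kappa} \le 3751 \sqrt{\lambda_j + \kappa}$.
 Applying part (b) to the indices $r \le \ell$, we get
 \begin{align*}
  h_\ell + \sqrt{\kappa}
  \le (2^{16} \cdot 900 \cdot 3751 + 1) \, \frac{\ell}{j} \sqrt{\lambda_j + \kappa}
  \le 2.22 \cdot 10^{11} \, \frac{\ell}{j} \sqrt{\lambda_j + \kappa}.
 \end{align*}
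 Since $20 \cdot (2.22 \cdot 10^{11})^2 < 10^{24}$,
 part (b) of Theorem \ref{Theo: Curvature} at the index $\ell$ yields (\ref{Exp: Goal}).
\end{proof}

\section{Structure Theorem} \label{Sec: Structure}

\subsection{Proof Strategy for Theorem \ref{Theo: Cheeger}}

We look for $\Omega(k)$ separated directions in $\Real^k$,
each surrounded by a narrow cone whose preimage under $F$ has $\nu$-measure $\Omega(1)$.
Cutting off $F$ to these cones gives $\Omega(k)$ disjointly supported functions.
Each has norm $\Omega(1)$, and their total energy is $O(k \lambda_k)$,
so half of them have Rayleigh quotient $O(\lambda_k)$.

The last identity in (\ref{Exp: Isotropy}) bounds the measure of a cone from above.
The difficulty is the lower bound.
In Gaussian space, for example, all narrow cones have exponentially small measure.

For well-clustered graphs, concentration of the embedding follows from Theorem 4 of \cite{Miz19}.
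Its proof takes the matrix $\C$ of coefficients of the normalized cluster indicators in the bottom $k$ eigenvectors.
It identifies $\bm{I} - \C^\trans \C$ with the Gram matrix of the projection errors (Lemma 5 of \cite{Miz19}),
whose trace is at most the total energy divided by $\lambda_{k+1}$.
This reasoning applies equally to functions that are neither indicators nor orthonormal,
and their number may far exceed the dimension of the eigenspace.
The conclusion is then that their Gram matrix is close to a matrix of low rank.

We apply it to the coordinates of $|F| \, \theta^{\otimes p}$.
There are $k^p$ of them, but their total energy is at most $p k \lambda_k$.
The squared Frobenius norm of their Gram matrix is the integral of $\ip{\theta(x)}{\theta(y)}^{2p}$.
A lower bound on this norm therefore forces many pairs of points to have nearly parallel images.

\subsection{Extension}

\begin{theo} \label{Theo: Structure}
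 Let $G = (g_1, \ldots, g_q)$ be a smooth map on a weighted manifold,
 and let $\Gram$ be the $q \times q$ matrix with entries $\int g_a g_b \, d\mu$.
 For $N \ge 1$, let $\C$ be the $N \times q$ matrix with entries $\int f_i g_a \, d\mu$.
 Put $\eta = \lambda_{N+1}^{-1} \int |\nabla G|^2 d\mu$.
 Then $\Gram - \C^\trans \C$ is positive semidefinite with trace at most $\eta$, and
 \begin{align*}
  \|\Gram\|_F \ge \frac{\tr \Gram - \eta}{\sqrt{N}}.
 \end{align*}
\end{theo}

We prove this in Section \ref{Sec: Proof of structure}.
Combining a trace and rank inequality with tensor powers is the device behind the Welch bound \cite{Wel74}.
Here the effective rank is controlled by the spectrum of $M$, and it is much smaller than the dimension of the tensor space.
The next lemma extracts the centers.

\begin{lemm} \label{Lemm: Centers}
 Let $k \ge 2$ satisfy $\lambda_{10k} \ge 100 \lambda_k$.
 Then there are unit vectors $z_1, \ldots, z_d \in \Real^k$ with $d \ge k / 450$ such that
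 \begin{itemize}
  \item $|\ip{z_a}{z_b}| \le 1/2$ for every $a \neq b$,
  \item $\nu(\{x : \ip{\theta(x)}{z_a}^2 \ge 0.9\}) \ge 0.01$ for every $a$.
 \end{itemize}
\end{lemm}
\begin{proof}
 Let $G = |F| \, \theta^{\otimes 50}$, and let $\Gram$ be the Gram matrix of its coordinates.
 Since $|G| = |F|$, we have $\tr \Gram = k$.
 Every directional derivative of $\theta$ is orthogonal to $\theta$.
 Hence the $50$ terms of the product rule for a derivative of $\theta^{\otimes 50}$
 are orthogonal to each other and to $\theta^{\otimes 50}$.
 It follows that
 \begin{align*}
  |\nabla G|^2 = \bigl| \nabla |F| \bigr|^2 + 50 |F|^2 |\nabla \theta|^2
  \le 50 \Bigl( \bigl| \nabla |F| \bigr|^2 + |F|^2 |\nabla \theta|^2 \Bigr) = 50 |\nabla F|^2.
 \end{align*}
 Apply Theorem \ref{Theo: Structure} with $N = 10k$.
 By (\ref{Exp: Isotropy}) and the hypothesis, $\eta \le 50 k \lambda_k / \lambda_{10k+1} \le k/2$.
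 Writing $\rho(x,y) = \ip{\theta(x)}{\theta(y)}$, we obtain
 \begin{align} \label{Exp: Moment}
  \iint \rho^{100} \, d\nu \, d\nu
  = \iint \ip{G(x)}{G(y)}^2 \, d\mu(x) \, d\mu(y)
  = \|\Gram\|_F^2
  \ge \frac{(k/2)^2}{10k} = 0.025 k.
 \end{align}

 Define
 \begin{align*}
  \beta(x) = \int_{\{y \, : \, \rho(x,y)^2 \ge 0.9\}} \rho(x,y)^2 \, d\nu(y).
 \end{align*}
 By (\ref{Exp: Isotropy}), $\int \rho(x,y)^2 d\nu(y) = 1$ for each $x$, so $\beta \le 1$.
 We have $\rho^{100} \le \rho^2$ everywhere,
 and $\rho^{100} \le 0.9^{49} \rho^2 \le 0.006 \rho^2$ where $\rho^2 < 0.9$.
 Thus $\int \rho(x,y)^{100} d\nu(y) \le \beta(x) + 0.006$,
 and (\ref{Exp: Moment}) gives $\int \beta \, d\nu \ge 0.019 k$.
 Let $X = \{\beta \ge 0.01\}$.
 Since $\int \beta \, d\nu \le \nu(X) + 0.01 k$, we find that $\nu(X) \ge 0.009 k$.

 Choose a maximal family $z_1, \ldots, z_d \in \theta(X)$ with $|\ip{z_a}{z_b}| \le 1/2$ for $a \neq b$.
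 It is finite because the sphere is compact.
 Each $z_a$ has the second property of the lemma, by the definition of $X$ and the bound $\rho^2 \le 1$.
 By maximality, $X$ is covered by the sets $\{|\ip{\theta}{z_a}| > 1/2\}$.
 By (\ref{Exp: Isotropy}) and Markov's inequality, each of them has $\nu$-measure at most $4$.
 Therefore $d \ge 0.009 k / 4 \ge k / 450$.
\end{proof}

\section{Proofs of Theorems \ref{Theo: Curvature} and \ref{Theo: Cheeger}} \label{Sec: Bounds}

We begin with Theorem \ref{Theo: Cheeger}.
Given the centers, it follows by an angular cutoff of the kind used in \cite{Lee14}.

\begin{proof}[(Proof of Theorem \ref{Theo: Cheeger})]
 Take $z_1, \ldots, z_d$ from Lemma \ref{Lemm: Centers}, put $\alpha = \sqrt{3}/2$, and define the Lipschitz functions
 \begin{align*}
  g_a = \max \bigl\{ |\ip{F}{z_a}| - \alpha |F|, \ 0 \bigr\}, \qquad a = 1, \ldots, d.
 \end{align*}
 We have $g_a(x) > 0$ exactly when the lines spanned by $\theta(x)$ and $z_a$ make an angle less than $\pi/6$.
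 The lines spanned by two different centers make an angle of at least $\pi/3$.
 So the sets $\{g_a > 0\}$ are disjoint.

 On $\{g_a > 0\}$, let $\sigma$ be the sign of $\ip{\theta}{z_a}$.
 The differential of $g_a$ there is $\ip{\sigma z_a - \alpha \theta}{dF}$, and
 \begin{align*}
  |\sigma z_a - \alpha \theta|^2 = 1 + \alpha^2 - 2 \alpha |\ip{\theta}{z_a}| \le 1 - \alpha^2 = \frac{1}{4}.
 \end{align*}
 Outside this set, $\nabla g_a = 0$ almost everywhere.
 Hence $\sum_a \|\nabla g_a\|_2^2 \le k \lambda_k / 4$ by (\ref{Exp: Isotropy}).
 At least $d/2 \ge k/900$ of the indices therefore satisfy
 \begin{align*}
  \|\nabla g_a\|_2^2 \le \frac{k \lambda_k}{2d} \le 225 \lambda_k.
 \end{align*}
 Where $\ip{\theta}{z_a}^2 \ge 0.9$, we have $g_a \ge (\sqrt{0.9} - \alpha) |F| \ge 0.08 |F|$.
 Lemma \ref{Lemm: Centers} then gives $\|g_a\|_2 \ge 0.08 \sqrt{0.01} = 0.008$ for every $a$.
 By Lemma \ref{Lemm: Functions to sets},
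 \begin{align*}
  h_{\lceil k/900 \rceil} \le 2 \cdot \frac{15 \sqrt{\lambda_k}}{0.008} = 3750 \sqrt{\lambda_k}.
 \end{align*}
 Finally, the positive and negative parts of $f_2$ both have Rayleigh quotient $\lambda_2$.
 The same lemma gives Cheeger's inequality $h_2 \le 2 \sqrt{\lambda_2} \le 2 \sqrt{\lambda_k}$, which covers the case $r = 2$.
\end{proof}

To prove part (a) of Theorem \ref{Theo: Curvature}, we turn each of $k$ sets into $m$ sets.
We smooth its indicator by the heat flow and cut the transition layer into slices.
For this to work, no level set in the layer may have much smaller perimeter than the original set.
The next lemma secures that property.
Its proof is the uncrossing argument for isolating cuts \cite{Dah94}, applied to a perimeter with a volume penalty.

\begin{lemm} \label{Lemm: Almost minimal}
 Let $k \ge 2$ and $h > h_k$.
 Then there are disjoint Borel sets $S_1, \ldots, S_k$ with $0 < \mu(S_i) < 1$ and finite perimeter such that
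 \begin{align} \label{Exp: Almost minimal}
  \Per(T) \ge \Per(S_i) - 2h \, \mu(T \triangle S_i)
 \end{align}
 for every $i$ and every Borel set $T$.
\end{lemm}
\begin{proof}
 Choose disjoint sets $A_1, \ldots, A_k$ with $\Per(A_i) < h \mu(A_i)$.
 By (P1), the functional
 \begin{align*}
  J_i(S) = \Per(S) + h \mu(A_i \setminus S) + 2h \mu(S \setminus A_i)
 \end{align*}
 has a minimizer $S_i$ among all Borel sets.
 The inequality $J_i(T) \ge J_i(S_i)$ implies (\ref{Exp: Almost minimal}).
 Since $J_i(S_i) \le J_i(A_i) < h \mu(A_i) = J_i(\emptyset)$, the set $S_i$ has finite perimeter and positive measure.

 Let $i \neq j$ and $Z = S_i \cap S_j$.
 By minimality, (P2), and the disjointness of $A_i$ and $A_j$,
 \begin{align*}
  0 & \le J_i(S_i \setminus S_j) + J_j(S_j \setminus S_i) - J_i(S_i) - J_j(S_j) \\
    & \le h \mu(Z \cap A_i) - 2h \mu(Z \setminus A_i) + h \mu(Z \cap A_j) - 2h \mu(Z \setminus A_j) \\
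    & = 3h \bigl( \mu(Z \cap A_i) + \mu(Z \cap A_j) \bigr) - 4h \mu(Z) \\
    & \le - h \mu(Z).
 \end{align*}
 Thus $\mu(Z) = 0$, and the sets become disjoint after removing null sets.
 As $k \ge 2$, each has measure less than one.
\end{proof}

The slices below are tent functions over consecutive intervals, as in \cite{Kwo13}.

\begin{proof}[(Proof of Theorem \ref{Theo: Curvature})]
 \fbox{Part (a)} \
 Fix $h > h_k$ and take $S_1, \ldots, S_k$ from Lemma \ref{Lemm: Almost minimal}.
 Put
 \begin{align*}
  \tau = \frac{1}{32 (h + \sqrt{\kappa})}, \qquad t = \tau^2, \qquad u_i = P_t 1_{S_i}.
 \end{align*}
 Then $2 \kappa t \le 1$.
 The functions $u_i$ are nonnegative and their sum is at most one, so the sets $\{u_i > 1/2\}$ are disjoint.
 We construct $m$ functions inside each of them.

 Fix $i$, and write $S = S_i$, $u = u_i$ and $p = \Per(S)$.
 Inequality (\ref{Exp: Gradient}) for $1_S - 1/2$ and Lemma \ref{Lemm: Ledoux} give
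 \begin{align} \label{Exp: Smoothing}
  \|\nabla u\|_\infty \le \frac{1}{2 \tau} \quad \mbox{and} \quad \|u - 1_S\|_1 \le 2 \tau p.
 \end{align}
 In particular $p > 0$.
 Otherwise $1_S$ would agree almost everywhere with a continuous function,
 which is impossible because $M$ is connected and $0 < \mu(S) < 1$.

 Let $1/2 \le s \le 3/4$.
 On $\{u > s\} \triangle S$ we have $|u - 1_S| \ge 1/4$, so this set has measure at most $8 \tau p$.
 By (\ref{Exp: Almost minimal}),
 \begin{align*}
  \Per(\{u > s\}) \ge p - 16 h \tau p \ge p/2.
 \end{align*}
 Together with (P3) and the gradient bound in (\ref{Exp: Smoothing}), this shows that
 \begin{align} \label{Exp: Slice}
  \mu(\{a < u < b\}) \ge 2 \tau \int_a^b \Per(\{u > s\}) \, ds \ge (b - a) \tau p
  \quad \mbox{for } 1/2 \le a < b \le 3/4.
 \end{align}
 We also have $|u - 1_S| \ge 1/4$ on the layer $\{1/2 < u < 3/4\}$.
 So the layer has measure at most $8 \tau p$, and
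 \begin{align} \label{Exp: Layer}
  \int_{\{1/2 < u < 3/4\}} |\nabla u| \, d\mu \le 4p.
 \end{align}

 Divide $[1/2, 3/4]$ into $2m$ intervals of length $\omega = 1/(8m)$.
 To the interval $[a, a + \omega]$, associate the function
 \begin{align*}
  g = \max \bigl\{ \min \{u - a, \ a + \omega - u\}, \ 0 \bigr\}.
 \end{align*}
 These $2m$ functions are positive on disjoint subsets of the layer.
 By (\ref{Exp: Slice}), each satisfies
 \begin{align*}
  \|g\|_1 = \int_0^{\omega/2} \mu(\{a + s < u < a + \omega - s\}) \, ds
  \ge \frac{\omega^2 \tau p}{4} = \frac{\tau p}{256 m^2}.
 \end{align*}
 By (\ref{Exp: Layer}), the numbers $\|\nabla g\|_1$ have sum at most $4p$,
 so at least $m$ of them are at most $4p/m$.
 The corresponding functions satisfy
 \begin{align*}
  \frac{\|\nabla g\|_1}{\|g\|_1} \le \frac{1024 m}{\tau} = 2^{15} m (h + \sqrt{\kappa}).
 \end{align*}
 Doing this for every $i$ gives $km$ functions to which Lemma \ref{Lemm: Functions to sets} applies.
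 Letting $h$ decrease to $h_k$ proves part (a).

 \fbox{Part (b)} \
 Fix $h > h_k$ and disjoint sets $A_1, \ldots, A_k$ with $\Per(A_i) < h \mu(A_i)$.
 This time, let $\sqrt{t} = 1 / (8 (h + \sqrt{\kappa}))$, so that again $2 \kappa t \le 1$.
 Consider the quadratic form
 \begin{align*}
  Q(g) = \int g \, (g - P_t g) \, d\mu = \frac{1}{2} \iint (g(x) - g(y))^2 p_t(x,y) \, d\mu(x) \, d\mu(y).
 \end{align*}
 Since $P_t$ preserves integrals, Lemma \ref{Lemm: Ledoux} gives
 \begin{align*}
  Q(1_{A_i}) = \frac{1}{2} \|1_{A_i} - P_t 1_{A_i}\|_1 \le \sqrt{t} \, \Per(A_i) \le \frac{\mu(A_i)}{8}.
 \end{align*}
 Choose a nonzero combination $g = \sum_i c_i 1_{A_i}$ orthogonal to $f_1, \ldots, f_{k-1}$.
 For any $x$ and $y$, at most two terms of $\sum_i c_i (1_{A_i}(x) - 1_{A_i}(y))$ are nonzero.
 Hence
 \begin{align*}
  (1 - e^{-t \lambda_k}) \|g\|_2^2 \le Q(g) \le 2 \sum_{i=1}^k c_i^2 \, Q(1_{A_i}) \le \frac{1}{4} \|g\|_2^2.
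 \end{align*}
 It follows that $\lambda_k \le t^{-1} \ln (4/3) \le 20 (h + \sqrt{\kappa})^2$.
 Letting $h$ decrease to $h_k$ finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{Theo: Structure}} \label{Sec: Proof of structure}

The first half of the argument is the computation in Section 7 of \cite{Miz19},
with a general Gram matrix in place of the identity.

\begin{proof}[(Proof of Theorem \ref{Theo: Structure})]
 Expand $g_a = \sum_{i \ge 1} c_{i,a} f_i$, and let $y_a = \sum_{i > N} c_{i,a} f_i$
 be the error of the projection onto $f_1, \ldots, f_N$. Then
 \begin{align*}
  \|\nabla g_a\|_2^2 = \sum_{i \ge 1} \lambda_i c_{i,a}^2 \ge \lambda_{N+1} \|y_a\|_2^2.
 \end{align*}
 Let $\R$ be the Gram matrix of $y_1, \ldots, y_q$.
 It is positive semidefinite, and summing the last inequality over $a$ gives $\tr \R \le \eta$.
 By Parseval's identity,
 \begin{align*}
  \int g_a g_b \, d\mu = \sum_{i=1}^{N} c_{i,a} c_{i,b} + \int y_a y_b \, d\mu,
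 \end{align*}
 that is, $\Gram = \C^\trans \C + \R$. This proves the first assertion.

 The trace of a product of two positive semidefinite matrices is nonnegative,
 so $\|\Gram\|_F \ge \|\C^\trans \C\|_F$.
 The matrix $\C^\trans \C$ has at most $N$ nonzero eigenvalues.
 Applying the Cauchy--Schwarz inequality to them, we conclude that
 \begin{equation*}
  \sqrt{N} \, \|\Gram\|_F \ge \sqrt{N} \, \|\C^\trans \C\|_F \ge \tr (\C^\trans \C) \ge \tr \Gram - \eta. \qedhere
 \end{equation*}
\end{proof}

\section{Concluding Remarks}

Under a lower Ricci bound, we compared any two positive eigenvalues, and any two multi-way isoperimetric constants,
with the optimal dependence on the indices and no dependence on the dimension.
For nonnegative curvature and for convex domains, this gives a universal bound on $\lambda_{k+1} / \lambda_k$.

Two questions remain.
The first is the best constant in that bound, which is surely far smaller than ours.
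The interval shows that it is at least $4$.
The ratio does not tend to one uniformly as $k$ grows,
since the round sphere $S^n$ has $\lambda_{n+2} = n$ and $\lambda_{n+3} = 2(n+1)$.

The second concerns other spaces.
Curvature was used only through the gradient estimate (\ref{Exp: Gradient}).
We therefore expect Theorem \ref{Theo: Main} to extend to $\mathrm{RCD}(-\kappa, \infty)$ probability spaces with discrete spectrum,
but we have not carried this out.
For nonnegatively curved graphs, the slicing in Theorem \ref{Theo: Curvature} would have to be modified,
because a single edge can cross many slices.

\end{document}
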